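# Minimax estimation of the memory parameters of a sum of fractional processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The memory parameter of a time series can be estimated with mean square error of order $\log(n)/n$ when the spectral density is one power law times an analytic function. Additive noise, aliasing and superposition destroy this structure. We study spectral densities which, near the origin, are sums of $K$ power laws with unknown exponents and unknown even analytic amplitudes, and which are merely bounded elsewhere. The process is linear with six moments. The memory parameters lie in a known subinterval of $[-1,1]$ of length less than one, and the largest is separated from the others and has an amplitude bounded below at the origin. Under a mild richness condition on the class, the minimax mean square error for the largest parameter is of exact order $(\log n)^\kappa/n$. Here $\kappa=K$ if all exponents are separated and all amplitudes are bounded away from zero at the origin, $\kappa=\max(1,2K-2)$ if the amplitudes are non-negative, and $\kappa=2K-1$ in general. In the first case we also find the minimax rate for every other memory parameter. When only an upper bound on $K$ is known, adaptation costs nothing in the first case. In the second it costs exactly a factor $\log\log n$ for $K\ge2$.

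*Keywords:* analytic classes; long memory; minimax and adaptive estimation; Müntz systems; signal plus noise

## 1. Introduction

Consider a time series whose spectral density has, near frequency zero, the form

$$f(x)=\sum_{j=1}^K|x|^{-2d_j}A_j(x),\qquad d_1>d_2\ge\dots\ge d_K, \tag{1.1}$$

with unknown smooth even amplitudes $A_j$. The memory parameter of the series is $d_1$.

Most of the semi-parametric theory concerns $K=1$. Under finite smoothness the optimal mean square error exceeds $1/n$ by a power of $n$ (Giraitis *et al.* 1997; Andrews and Guggenberger 2003; Andrews and Sun 2004). When the short-memory factor is positive and analytic on the whole circle, the FEXP estimator has mean square error $O(\log(n)/n)$ (Moulines and Soulier 1999). Iouditsky, Moulines and Soulier (2001) proved that this rate is minimax for Gaussian processes. They concluded that very little is gained by trusting a parametric model.

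This conclusion rests on a fragile assumption. A FARIMA process observed with independent noise has $K=2$. So do the log-squared returns in the long-memory stochastic volatility model, and fractional Gaussian noise itself. If such a spectral density is written with a single power law, its short-memory factor has only finite smoothness, and the available bounds lose a power of $n$.

For the signal plus noise model, this loss has been reduced in stages by Sun and Phillips (2003), Hurvich *et al.* (2005) and Frederiksen *et al.* (2012). The last paper, which is the closest to ours, fits a polynomial of fixed degree to each of the two log-amplitudes. For sufficiently smooth spectra it obtains convergence at rate $n^{1/2-\epsilon}$. For sums of fractional Gaussian noises, $\sqrt n$-consistency is known in fully parametric models; see, for example, Al-Harby and Mliki (2026). To our knowledge, the optimal rate with unknown analytic amplitudes has not been found for any $K\ge2$.

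We show that the cost of dispensing with a parametric model remains logarithmic, and we find its exact order. Under the assumptions of Section 2, the minimax mean square error for $d_1$ is of order $(\log n)^\kappa/n$, where $\kappa$ is as follows.

| Class | Condition on the components | $\kappa$ |
|---|---|---|
| $\mathcal F_K^{\rm reg}$ | separated exponents, amplitudes bounded away from zero at the origin | $K$ |
| $\mathcal F_K^{+}$ | non-negative amplitudes, as for independent components | $\max(1,2K-2)$ |
| $\mathcal F_K^{\pm}$ | secondary amplitudes of arbitrary sign | $2K-1$ |

Thus long memory in independent noise, with both short-memory spectra unknown but analytic near zero, can be estimated with mean square error $O((\log n)^2/n)$. On $\mathcal F_K^{\rm reg}$ the weaker components can be recovered too: the minimax rate for $d_j$ is $(\log n)^{K(1+4(d_1-d_j))}/n$.

The upper bounds need neither Gaussianity, nor stationarity of the undifferenced series, nor smoothness away from the origin. In particular, for $K=1$ the broadband rate is attained by a local estimator. All results concern orders of magnitude for fixed $K$. We make no claim about exact constants or performance in small samples.

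Our estimator uses phases rather than the slope of the log-periodogram. When $x$ is continued analytically to $xe^{i\pi m}$, with $m$ an integer, the $j$th term of (1.1) is multiplied by $e^{-2\pi imd_j}$, whatever its amplitude. We show that rotations with $|m|\le\kappa/2$ can be carried out on the data, with negligible bias, at frequencies of order $(\log n)^{-\kappa}$. This leaves a finite trigonometric moment problem of Prony type (see Batenkov and Yomdin 2013). The three values of $\kappa$ reflect the number of moments needed to determine $d_1$.

The lower bounds use an infinite-degree analogue of the contour integral for Müntz–Legendre polynomials (Borwein and Erdélyi 1995). Müntz systems have also been used by Zhou (2026), to measure the cost of finitely many correction terms in tail index inference.

Sections 2 and 3 give the lower and upper bounds, and Section 4 treats adaptation. The auxiliary results are proved in Sections 5 and 6.

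## 2. Minimax lower bounds

We observe $X_0,\dots,X_n$, and write $Y_t=X_t-X_{t-1}$ and $u(x)=|1-e^{ix}|$. Fix a compact interval $D\subset[-1,1]$ of length in $(0,1)$, and constants $\Delta>0$, $\rho\in(0,1]$ and $L\ge1$.

**Assumption 1.** *The process $Y$ is covariance stationary, with $\operatorname{cov}(Y_0,Y_t)=\int_{-\pi}^{\pi}e^{itx}u^2(x)f(x)\,dx$. Moreover $Y_t=\sum_ka_{t,k}\xi_k$, where $\sum_ka_{t,k}^2<\infty$ and the $\xi_k$ are independent, with $E\xi_k=0$, $E\xi_k^2=1$ and $E\xi_k^6\le L$.*

If $X$ is stationary, then $f$ is its spectral density. The assumption covers finite sums of independent linear processes, and non-stationary series with stationary centred increments.

Let $\mathcal D_K$ be the set of $(d_1,\dots,d_K)\in D^K$ such that $d_1-\Delta\in D$ and $d_1-\Delta\ge d_2\ge\dots\ge d_K$.

- $\mathcal F_K^\pm$ is the class of even functions $f\ge0$ such that $x^2f(x)\le L$ on $(0,\pi]$ and (1.1) holds on $(0,\rho)$. Here $(d_j)\in\mathcal D_K$ and $A_1(0)\ge1/L$. Each $A_j$ is even, holomorphic and bounded by $L$ on $\{|z|<\rho\}$, and real on the real axis.
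- $\mathcal F_K^+$ is the subclass in which $A_j\ge0$ on $(0,\rho)$ for all $j$.
- $\mathcal F_K^{\rm reg}$ is the subclass of $\mathcal F_K^\pm$ in which $d_j-d_{j+1}\ge\Delta$ for $j<K$, and $|A_j(0)|\ge1/L$ for all $j$.

The function $f$ always determines $d_1$, and on $\mathcal F_K^{\rm reg}$ it determines every $d_j$. Since secondary amplitudes may vanish, $\mathcal F_K^+\subset\mathcal F_{K+1}^+$.

The symbol $\sup_{\mathcal F}$ denotes the supremum over all processes satisfying Assumption 1 with $f\in\mathcal F$. Constants $c,C$ and order symbols are uniform over the class in question.

**Example 2.1** *Superposition and noise.* A sum of $K$ independent FARIMA processes with memory parameters in $\mathcal D_K$ has $f\in\mathcal F_K^+$ for suitable $\rho$ and $L$. The signal plus noise model is the case $K=2$, $d_2=0$. Correlation between components adds cross-spectral terms with amplitudes of either sign, which is the reason for considering $\mathcal F_K^\pm$.

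**Example 2.2** *Aliasing.* For $0<d<1/2$, the spectral density of fractional Gaussian noise is proportional to

$$|x|^{-2d}\,\frac{u^2(x)}{x^2}+u^2(x)\sum_{k\ne0}|x+2\pi k|^{-2-2d}.$$

This has the form (1.1) with $K=2$, $d_2=0$ and non-negative analytic amplitudes.

The lower bounds require the classes to be large enough.

**Assumption 2.** *We have $L\ge50K$. The interior of $D$ contains points $e_1>\dots>e_K$ with consecutive gaps greater than $\Delta$, such that $e_1-\Delta>\min D$ and $|e_1|<1/2$.*

With $\kappa$ as in the table, put

$$v_n^2=\frac{(\log n)^\kappa}{n},\qquad v_{n,j}^2(f)=\frac{(\log n)^{K(1+4(d_1-d_j))}}{n}.$$

**Theorem 2.1.** *Let Assumption 2 hold, and let $\mathcal F$ be any of the three classes. Then*

$$\liminf_n\ \inf_{\hat d}\ \sup_{\mathcal F}\ v_n^{-2}E(\hat d-d_1)^2>0.$$

*Moreover, for each $j\le K$,*

$$\liminf_n\ \inf_{\hat d}\ \sup_{\mathcal F_K^{\rm reg}}\ v_{n,j}^{-2}(f)E(\hat d-d_j)^2>0.$$

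*The infima are over all estimators based on $X_0,\dots,X_n$. Both bounds remain true if the suprema are restricted to stationary Gaussian processes.*

The proof rests on two lemmas, proved in Section 5. The first shows that $\kappa$ amplitudes can cooperate to hide a change in one exponent. For $\gamma\in(0,1)$, write $\psi_\gamma(v)=\min(v^{-\gamma},v^{-1})$.

**Lemma 2.1.** *Let $\lambda_1,\dots,\lambda_\kappa\in[-2,2]$ be distinct, with minimum $\lambda_*$ and maximum less than $\lambda_*+2$. Let $\gamma\in(0,1)$. Put $\nu_1=\lambda_1+\varepsilon$ and $\nu_j=\lambda_j$ for $j\ge2$. For all sufficiently small $\varepsilon\ne0$ there are even entire functions $a_1,\dots,a_\kappa$, real on $\mathbb R$, such that $|a_j(z)|\le C\exp(|z|^{1/\kappa})$ and*

$$\mathcal E(v):=v^{\nu_1}-v^{\lambda_1}+\varepsilon\sum_{j=1}^\kappa v^{\nu_j}a_j(v)$$

*satisfies $|\mathcal E(v)|\le C|\varepsilon|v^{\lambda_*}\psi_\gamma(v)$ for $v>0$. The constant $C$ does not depend on $\varepsilon$.*

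*If $\kappa$ is even and $\lambda_1<\dots<\lambda_\kappa$, then each of $a_2,\dots,a_\kappa$ has constant sign on $\mathbb R$. These signs alternate and do not depend on $\varepsilon$.*

**Lemma 2.2.** *Let $|e|<1/2$ and $0<4\gamma<1-2|e|$. Let $\tau\in[1/n,1]$ and $t>0$ depend on $n$, with $t^2/(n\tau)\to0$. Let $f_0,f_1$ be positive spectral densities such that, uniformly in $n$,*

$$f_0\asymp u^{-2e},\qquad |f_1/f_0-1|\le C\Big(\frac t{n\tau}\Big)^{1/2}\psi_\gamma(u/\tau).$$

*Then the corresponding centred Gaussian laws of $(X_0,\dots,X_n)$ satisfy $E_0(dP_1/dP_0)^2\le e^{C't}$ for large $n$.*

**Proof of Theorem 2.1.** We apply Lemma 2.1 with $4\gamma<1-2|e_1|$ and with exponents, specified below, whose minimum is $\lambda_*=-2e_1$. For $1\le t\le\log n$, set

$$\tau=2\Big(\frac4{\log n}\Big)^\kappa,\qquad |\varepsilon|=\tau^{\lambda_*-\lambda_1}\Big(\frac t{n\tau}\Big)^{1/2}.$$

If $z$ is real or $|z|\le1$, then $|2\sin(z/2)|\le2$, and hence $|a_j(2\sin(z/2)/\tau)|\le Cn^{1/4}$. Therefore

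$$\tau^{\lambda_1}\mathcal E(u/\tau)=u^{\nu_1}(1+\beta_1)-u^{\lambda_1}+\sum_{j=2}^\kappa u^{\lambda_j}\beta_j, \tag{2.1}$$

where the $\beta_j$ are even, entire, $2\pi$-periodic functions of $x$. They tend to zero uniformly on the real axis and on the unit disc.

For $\mathcal F_K^{\rm reg}$, let $\lambda_1,\dots,\lambda_K$ be the numbers $-2e_j$, with the one to be estimated listed first. Take

$$f_0=\sum_ju^{\lambda_j},\qquad f_1=f_0+\tau^{\lambda_1}\mathcal E(u/\tau).$$

When $K=1$, this pair serves for all three classes.

For $\mathcal F_K^\pm$ and $\mathcal F_K^+$ with $K\ge2$, take $\lambda_1=-2e_1$ and fix $\lambda_2<\dots<\lambda_\kappa$ close to $-2e_2$. Share the terms of (2.1) between the two hypotheses:

$$f_0=u^{\lambda_1}-\sum_{j\ge3\text{ odd}}u^{\lambda_j}\beta_j,\qquad f_1=u^{\nu_1}(1+\beta_1)+\sum_{j\text{ even}}u^{\lambda_j}\beta_j.$$

If $\kappa=2K-1$, each has $K$ components. If $\kappa=2K-2$, choose the sign of $\varepsilon$ so that $\beta_2\ge0$. By the last part of Lemma 2.1, all amplitudes are then non-negative. In this case $f_1$ has $K$ components and $f_0$ has only $K-1$.

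On the unit disc, $2\sin(z/2)/z$ is within $0.05$ of 1, so powers of $u(x)/x$ can be absorbed in the amplitudes. By Assumption 2, for large $n$ both $f_0$ and $f_1$ are positive, integrable and in the required class. In every case $f_0\asymp u^{-2e_1}$ and $f_1-f_0$ equals (2.1). Hence Lemma 2.2 applies.

The values of the target parameter under $f_0$ and $f_1$ differ by $|\varepsilon|/2$. Let $R_0,R_1$ be the mean square errors of an estimator under the two laws. The triangle and Cauchy–Schwarz inequalities give, as in Brown and Low (1996),

$$|\varepsilon|/2\le R_1^{1/2}+(e^{C't}R_0)^{1/2}. \tag{2.2}$$

With $t=1$ we obtain $\max(R_0,R_1)\ge c\,n^{-1}\tau^{-1-2(\lambda_1-\lambda_*)}$. When the target is $d_j$, we have $\lambda_1-\lambda_*=2(e_1-e_j)$, and both assertions follow. $\square$

**Remark.** The hypotheses have the global form $\sum_j|1-e^{ix}|^{-2d_j}f_j^*(x)$, with entire periodic $f_j^*$. After multiplying $\tau$ by a constant, the $f_j^*$ are uniformly bounded on any prescribed strip. So analyticity on the whole circle would not improve the rates.

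## 3. Minimax upper bounds: the phase estimator

Let $I_n(x)=(2\pi n)^{-1}|\sum_{t=1}^nY_te^{itx}|^2$. For the moment, $\kappa$ is any positive integer. Put

$$\mathcal M=\{-\kappa/2,\,-\kappa/2+1,\dots,\kappa/2\}.$$

For $q>0$, $|y|<1$ and $\operatorname{Re}y\ge0$, define

$$\Omega_q(y)=\frac{(qy)^{4\kappa}}{(1+qy)^{8\kappa}}\exp(-q\arctan y).$$

For $m\in\mathcal M$, our statistics are

$$T_m(q)=\int_0^\rho k_{q,m}(x)I_n(x)\,dx,\qquad k_{q,m}(x)=\Omega_q\big(e^{-i\pi m/\kappa}(x/\rho)^{1/\kappa}\big)\,\frac{1-x^2/\rho^2}{\kappa x\,u^2(x)}.$$

To describe their means, write $\tilde A_j(z)=(1-z^2/\rho^2)A_j(z)$ and $\tau(q)=\rho q^{-\kappa}$. Let

$$r_e(s)=s^{4\kappa-1-2\kappa e}(1+s)^{-8\kappa},$$

so that $0<r_e(s)\le1$ for $s>0$ and $|e|\le1$. Define

$$b_j(q)=\int_0^qr_{d_j}(s)\,e^{-q\arctan(s/q)}\,\tilde A_j\big(i^\kappa\tau(q)s^\kappa\big)\,ds,\qquad w_j(q)=\tau(q)^{-2d_j}b_j(q).$$

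These numbers are real, because $\tilde A_j$ is even and has real Taylor coefficients.

**Proposition 3.1.** *Uniformly over $\mathcal F_K^\pm$,*

$$\int_0^\rho k_{q,m}\,u^2f\,dx=c_m(q)+O(e^{-\pi q/4}),\qquad\text{where}\quad c_m(q)=\sum_{j=1}^Kw_j(q)e^{-2\pi imd_j}.$$

*As $q\to\infty$, we have $b_j(q)=A_j(0)\int_0^\infty r_{d_j}(s)e^{-s}ds+o(1)$.*

The essential point is that $w_j(q)$ does not depend on $m$. Each unknown function has been reduced to one unknown number.

Fix $R\ge2$ and an integer $J\ge K$. We use the scales $q_l=2R^l\log n$ for $0\le l<J$, and write

$$\tau=\tau(q_0),\qquad \sigma_n=\tau^{-2d_1}(n\tau)^{-1/2},\qquad Z=\frac1n+\max_{l,m}|T_m(q_l)-c_m(q_l)|.$$

**Proposition 3.2.** *Under Assumption 1, uniformly over $\mathcal F_K^\pm$ and $t\ge0$,*

$$E(Z/\sigma_n-t)_+^3\le C(e^{-ct^2}+n^{-1/4}).$$

Non-negativity enters through an inequality of Harnack type.

**Proposition 3.3.** *Let $\kappa$ be even. There is $C_0\ge2$, depending only on $\kappa$, such that if $R\ge C_0$ and $A_j\ge0$ on $(0,\rho)$, then*

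$$0\le b_j(q_1)\le C_0\,b_j(q_0)+O(1/n).$$

The three propositions are proved in Section 6.

We now define the estimator, for $n\ge16$. Take $\kappa$ from the table. For $\mathcal F_K^+$ with $K\ge2$, choose $R\ge C_0$ with $C_0R^{-2\Delta}\le1/4$. Otherwise take $R=2$. Consider the criterion

$$\max_{l,m}\Big|T_m(q_l)-\sum_{j=1}^Kw'_{l,j}e^{-2\pi imd'_j}\Big| \tag{3.1}$$

over $(d'_j)\in\mathcal D_K$ and real weights satisfying $\sum_{j\ge2}|w'_{0,j}|\le w'_{0,1}/\log\log n$. Let $(\hat d_j),(\hat w_{l,j})$ come within $1/n$ of the infimum. A measurable choice is obtained by searching a countable dense set. The fit has a fixed finite dimension and does not use $L$.

**Theorem 3.1.** *Let $\mathcal F$ be any of the three classes. For all $n\ge16$ and $t\ge0$,*

$$\sup_{\mathcal F}E\big(|\hat d_1-d_1|/v_n-t\big)_+^3\le C(e^{-ct^2}+n^{-1/4}). \tag{3.2}$$

*In particular, $\sup_{\mathcal F}E(\hat d_1-d_1)^2\le Cv_n^2$. Moreover, for each $j\le K$,*

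$$\sup_{\mathcal F_K^{\rm reg}}v_{n,j}^{-2}(f)E(\hat d_j-d_j)^2\le C.$$

**Proof.** Since $D$ is bounded, we may take $n$ large. Put $\eta=\tau^{2d_1}Z$. As $(n\tau)^{-1/2}\asymp v_n$, inequality (3.2) will follow from Proposition 3.2 and the deterministic bound

$$|\hat d_1-d_1|\le C(\eta+1/n). \tag{3.3}$$

It suffices to prove (3.3) when $\eta$ is below a small constant. Since $D$ has length less than one,

$$|\sin\pi(a-b)|\asymp|a-b|,\qquad a,b\in D. \tag{3.4}$$

*Step 1: localization.* By Proposition 3.1, $w_1(q_l)\asymp\tau^{-2d_1}$, and $|w_j(q_0)|\le C\tau^{2\Delta}w_1(q_0)$ for $j\ge2$. Thus the true parameters are admissible in (3.1). The fitted values $\hat c_m(q_l)=\sum_j\hat w_{l,j}e^{-2\pi im\hat d_j}$ therefore satisfy

$$\max_{l,m}|\hat c_m(q_l)-c_m(q_l)|\le2Z. \tag{3.5}$$

Both $c_m(q_0)$ and $\hat c_m(q_0)$ equal their first term times $1+o(1)$, and their ratio is $1+O(\eta)$. Comparing this ratio at two consecutive values of $m$ gives

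$$e^{-2\pi i(\hat d_1-d_1)}=1+O(\eta)+o(1).$$

Hence $|\hat d_1-d_1|\le\Delta/2$. It follows that all the $d_j$ and $\hat d_j$ with $j\ge2$ are at distance at least $\Delta/2$ from $d_1$.

*Step 2: elimination.* Form a list of $\kappa$ points, with repetitions allowed. It consists of $\hat d_1,\dots,\hat d_K$, followed by

- $d_2,\dots,d_K$ for $\mathcal F_K^\pm$;
- $d_2,\dots,d_{K-1}$ for $\mathcal F_K^+$;
- no further point for $\mathcal F_K^{\rm reg}$.

Let $S(a)$ be the product of $\sin\pi(a-b)$ over the points $b$ of the list. Then $S(a)=\sum_{m\in\mathcal M}s_me^{-2\pi ima}$ with $\sum|s_m|\le1$. Since $S$ vanishes at every $\hat d_j$, (3.5) gives

$$\Big|\sum_{j=1}^Kw_j(q_l)S(d_j)\Big|\le2Z,\qquad 0\le l<J. \tag{3.6}$$

By Step 1 and (3.4), $|S(d_1)|\ge c|\hat d_1-d_1|$. It remains to bound $S(d_1)$.

*Step 3: the signed class.* Only the term $j=1$ survives in (3.6), so $|S(d_1)|\le C\eta$. This also settles $K=1$ for every class.

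*Step 4: the non-negative class, $K\ge2$.* Only $j=1$ and $j=K$ survive. With $\theta_l=w_K(q_l)/w_1(q_l)\ge0$, we get

$$|S(d_1)+\theta_lS(d_K)|\le C\eta,\qquad l=0,1.$$

For large $n$ we have $b_1(q_0)\le2b_1(q_1)$. Proposition 3.3 and the choice of $R$ then give

$$\theta_1\le2C_0R^{-2\kappa\Delta}\theta_0+C/n\le\theta_0/2+C/n.$$

Using first $l=1$ and then $l=0$,

$$|S(d_1)|\le\tfrac12\theta_0|S(d_K)|+C(\eta+1/n)\le\tfrac12|S(d_1)|+C(\eta+1/n).$$

This proves (3.3).

*Step 5: the regular class.* We have $w_j(q_l)=\tau^{-2d_j}R^{2\kappa ld_j}b_j(q_l)$. The Vandermonde matrix $(R^{2\kappa ld_j})_{0\le l<K,\,1\le j\le K}$ has bounded, uniformly separated nodes. Also, $b_j(q_l)$ converges to a limit which does not depend on $l$ and is bounded away from zero. Hence, for large $n$ and all real $y_1,\dots,y_K$,

$$\max_j\tau^{-2d_j}|y_j|\le C\max_l\Big|\sum_jw_j(q_l)y_j\Big|. \tag{3.7}$$

With (3.6), this gives

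$$|S(d_j)|\le C\eta\,\tau^{-2(d_1-d_j)},\qquad j\le K. \tag{3.8}$$

The case $j=1$ proves (3.3).

For the other exponents, consider the event $\{\eta\le\tau^3\}$. By Proposition 3.2 its complement has probability at most $C\tau^{-9}(n\tau)^{-3/2}=o(1/n)$. On this event the right-hand side of (3.8) tends to zero, so each $d_j$ is within $\Delta/4$ of a fitted exponent. Both lists are ordered and the $d_j$ are $\Delta$-separated, so that exponent is $\hat d_j$. The other factors of $S(d_j)$ are then bounded away from zero. Therefore $|\hat d_j-d_j|\le C\eta\tau^{-2(d_1-d_j)}$. The bound $E\eta^2\le C/(n\tau)$ completes the proof. $\square$

**Corollary 3.1.** *Under Assumption 2, the minimax mean square error for $d_1$ is of exact order*

$$\frac{(\log n)^K}{n}\ \text{ on }\mathcal F_K^{\rm reg},\qquad \frac{(\log n)^{\max(1,2K-2)}}{n}\ \text{ on }\mathcal F_K^+,\qquad \frac{(\log n)^{2K-1}}{n}\ \text{ on }\mathcal F_K^\pm.$$

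*On $\mathcal F_K^{\rm reg}$, the minimax rate for $d_j$ is $v_{n,j}^2(f)$.*

**Remark.** The signal plus noise model needs no optimization. Let $K=\kappa=2$, $d_2=0$ and $d_1\in[\Delta,1-\Delta]$. Then $i\{c_1(q)-c_0(q)\}=2w_1(q)\sin(\pi d_1)e^{-i\pi d_1}$. By Proposition 3.2, the explicit estimator

$$-\frac1\pi\operatorname{Arg}\big[i\{T_1(q_0)-T_0(q_0)\}\big]$$

has mean square error $O((\log n)^2/n)$.

## 4. Adaptive estimation

The phase estimator depends on $\Delta$, $\rho$ and $K$. We treat the first two and the last separately. The interval $D$ is known throughout.

We use a variant of the method of Lepski (1990), close to that of Goldenshluger and Nemirovski (1997). Given finitely many estimators $\hat d^{(k)}$ and radii $h_k\ge0$, start from the first estimator. Project it successively, in increasing order of $k$, onto the intervals $[\hat d^{(k)}-h_k,\hat d^{(k)}+h_k]$, and call the result $\tilde d$. A projection increases the distance to $d_1$ by at most the distance from $d_1$ to the interval. So, for every $k$,

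$$|\tilde d-d_1|\le|\hat d^{(k)}-d_1|+h_k+\sum_{k'>k}\big(|\hat d^{(k')}-d_1|-h_{k'}\big)_+. \tag{4.1}$$

**Theorem 4.1.** *Fix $D$, $K$ and one of the three types of class. There is an estimator $\tilde d$, not depending on $(\Delta,\rho,L)$, such that $\sup_{\mathcal F}E(\tilde d-d_1)^2=O(v_n^2)$ for every value of $(\Delta,\rho,L)$.*

**Proof.** Let $\mathcal F(k)$ be the class with $(\Delta,\rho,L)=(1/k,1/k,k)$, where $k$ is large enough for $\mathcal D_K$ to be non-empty. These classes increase with $k$, and every class of the given type lies in one of them. By (3.2), the phase estimator $\hat d^{(k)}$ for $\mathcal F(k)$ satisfies $\sup_{\mathcal F(k)}E|\hat d^{(k)}-d_1|^3\le C_kv_n^3$ for all $n\ge16$.

Use the indices $k\le n$ and the radii $h_k=4^kC_kv_n$. On $\mathcal F(k)$, for $k'>k$,

$$E\big(|\hat d^{(k')}-d_1|-h_{k'}\big)_+^2\le C_{k'}v_n^3/h_{k'}=4^{-k'}v_n^2.$$

By (4.1), for $n\ge k$ the root mean square error on $\mathcal F(k)$ is at most $(C_k^{1/3}+4^kC_k+1)v_n$. $\square$

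Now fix $(\Delta,\rho,L)$, and suppose we know only that $K\le\bar K$.

**Theorem 4.2.** *There is an estimator $\hat K$ such that $\sup_{\mathcal F_K^{\rm reg}}P(\hat K\ne K)=o(1/n)$ for each $K\le\bar K$. Consequently all the rates $v_{n,j}^2(f)$ are attained on the regular classes without knowledge of $K$.*

**Proof.** For each $k\le\bar K$, perform the fit (3.1) with $k$ components, $\kappa=k$, $R=2$ and $J=\bar K$. Let $V_k$ be the attained value of the criterion, and let $Z_k$ be the corresponding variable $Z$. Define $\hat K$ as the first $k$ with $V_k\le n^{-1/8}$, or as $\bar K$ if there is none.

By Proposition 3.2 and Markov's inequality, all the $Z_k$ are at most $n^{-1/8}$, except on an event of probability $n^{-9/8+o(1)}$. The true parameters are admissible when $k=K$, so $V_K\le Z_K$.

If $k<K$, some $d_j$ is at distance at least $\Delta/2$ from all $k$ fitted exponents. Let $S$ be the sine product formed from these exponents, so that $|S(d_j)|\ge c$. Inequality (3.7) holds for any fixed $\kappa$. Arguing as for (3.6), we obtain $V_k+Z_k\ge c(\log n)^{-2k}$. Hence, outside the exceptional event, $\hat K=K$ for large $n$. The last assertion follows because $D$ is bounded. $\square$

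When components may be arbitrarily weak, adaptation has a price.

**Theorem 4.3.** *There is an estimator, not depending on $K$, whose maximal mean square error is $O(\log(n)/n)$ on $\mathcal F_1^+$ and is*

$$O\Big(\frac{(\log n)^{2K-2}\log\log n}{n}\Big)\quad\text{on }\mathcal F_K^+,\qquad 2\le K\le\bar K.$$

*Conversely, let $K\ge2$ and let Assumption 2 hold. Suppose an estimator has maximal mean square error $O((\log n)^{2K-2-a}/n)$ on $\mathcal F_{K-1}^+$, for some $a>0$. Then, for large $n$, its maximal mean square error on $\mathcal F_K^+$ is at least $c(\log n)^{2K-2}\log\log(n)/n$.*

**Proof.** Let $\hat d^{(k)}$ be the phase estimator for $\mathcal F_k^+$, and let $v_n^{(k)}$ be its rate. Take $h_1=0$ and $h_k=C_1v_n^{(k)}\sqrt{\log\log n}$ for $2\le k\le\bar K$. The classes are nested. So, for $f\in\mathcal F_K^+$ and $C_1$ large, (3.2) shows that each term with $k'>K$ in (4.1) has $L^2$ norm $O(n^{-1/2})$. The upper bounds follow from (4.1) with $k=K$.

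For the converse, the proof of Theorem 2.1 provides $f_0\in\mathcal F_{K-1}^+$ and $f_1\in\mathcal F_K^+$, with $\varepsilon^2\asymp t(\log n)^{2K-2}/n$. Choose $t=(a/2C')\log\log n$ in (2.2). Then $e^{C't}R_0=o(\varepsilon^2)$, and hence $R_1\ge c\varepsilon^2$. $\square$

## 5. Proofs of Lemmas 2.1 and 2.2

**Proof of Lemma 2.1.** Decreasing $\gamma$ strengthens the conclusion. We may therefore assume $\max_j\lambda_j<\lambda_*+2-2\gamma$, and we take $|\varepsilon|\le\gamma/2$. Define

$$H(z)=\frac1{\Gamma(\kappa(z+6))}\prod_{j=1}^\kappa\frac{z-\nu_j+2}{\sin(\pi(\nu_j-z)/2)}.$$

For small $\varepsilon$, the poles of $H$ in $\operatorname{Re}z\ge\lambda_*-1$ are simple and lie at $\nu_j+2k$, $k\ge0$. The residues are

$$h_{j,k}=-\frac2\pi(-1)^{\kappa k}\,\frac{\prod_{l}(\nu_j-\nu_l+2k+2)}{\Gamma(\kappa(\nu_j+2k+6))\prod_{l\ne j}\sin(\pi(\nu_l-\nu_j)/2)}. \tag{5.1}$$

Thus

$$|h_{j,k}|\le\frac{C(k+1)^\kappa}{\Gamma(2\kappa k+3\kappa)}\le\frac C{(2\kappa k)!}. \tag{5.2}$$

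On a fixed disc centred at $\lambda_1$, the function $H_0(z)=(z-\nu_1)H(z)$ is holomorphic, bounded and bounded away from zero, uniformly in small $\varepsilon$. Also $1/H(\lambda_1)=-\varepsilon/H_0(\lambda_1)$.

By Stirling's formula, the exponential growth of $1/\Gamma$ on vertical lines exactly cancels the decay coming from the $\kappa$ sines. More precisely, for $|y|\ge1$ and $\sigma$ in a bounded subset of $[-3,\infty)$,

$$|H(\sigma+iy)|\le C|y|^{\kappa+1/2-\kappa(\sigma+6)}\le C|y|^{-3/2}.$$

So the integral

$$\mathcal E(v)=\frac1{2\pi i}\int_{\operatorname{Re}z=\sigma}\frac{v^zH(z)}{H(\lambda_1)(z-\lambda_1)}\,dz$$

does not depend on $\sigma\in[\lambda_*-1,\lambda_*-\gamma]$, and is bounded by $C|\varepsilon|v^\sigma$. The two endpoints give the asserted bound on $\mathcal E$.

For $\operatorname{Re}z=\lambda_*-\gamma$, the recurrence for $\Gamma$ gives

$$|H(z+2N)|\le\frac{C(1+N)^\kappa}{(2\kappa N)!}\,|H(z)|.$$

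We may therefore move the line of integration to $+\infty$ in steps of 2, which yields

$$\mathcal E(v)=-v^{\lambda_1}+\frac{\varepsilon}{H_0(\lambda_1)}\sum_{j=1}^\kappa\sum_{k\ge0}\frac{h_{j,k}}{\nu_j+2k-\lambda_1}\,v^{\nu_j+2k}.$$

The coefficient of $v^{\nu_1}$ is $H_0(\nu_1)/H_0(\lambda_1)=1+O(\varepsilon)$. All the other denominators are bounded away from zero. Hence $\mathcal E$ has the stated form. By (5.2), the coefficient of $z^{2k}$ in $a_j$ is $O(1/(2\kappa k)!)$, so $|a_j(z)|\le C\exp(|z|^{1/\kappa})$.

Finally, suppose that $\kappa$ is even and the $\lambda_j$ increase. Exactly $j-1$ of the sines in (5.1) are negative, so $h_{j,k}$ has sign $(-1)^j$ for every $k$. In particular $H_0(\nu_1)=h_{1,0}<0$, so $H_0(\lambda_1)<0$. For $j\ge2$ the denominators $\nu_j+2k-\lambda_1$ are positive. All the coefficients of even order of $a_j$ then have sign $(-1)^{j+1}$. $\square$

**Proof of Lemma 2.2.** Let $\Sigma_0,\Sigma_1$ be the two covariance matrices, and let $1+\omega_k$, $0\le k\le n$, be the eigenvalues of $\Sigma_0^{-1}\Sigma_1$. Put $h=f_1/f_0-1$. Simultaneous diagonalization gives polynomials $p_k$ in $e^{ix}$, of degree at most $n$, which are orthonormal in $L^2(f_0)$ and satisfy $\omega_k=\int h|p_k|^2f_0$. By Jensen's inequality,

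$$\sum_k\omega_k^r\le\int h^r\Lambda f_0,\qquad r=2,4,\qquad\text{where }\Lambda=\sum_k|p_k|^2. \tag{5.3}$$

Now $\Lambda(x)$ is the supremum of $|p(x)|^2$ over polynomials of degree at most $n$ with unit norm in $L^2(f_0)$. Write $p$ as its convolution with the Dirichlet kernel, and apply the Cauchy–Schwarz inequality. With distances measured on the circle, this gives

$$\Lambda(x)\le C\int_{-\pi}^\pi\frac{n^2|y|^{2e}}{(1+n|x-y|)^2}\,dy\le Cn(|x|+1/n)^{2e}.$$

For $e\ge0$, the last bound follows from $|y|^{2e}\le|x|^{2e}+|x-y|^{2e}$. For $e<0$, it follows by splitting the integral at $|y|=(|x|+1/n)/2$.

Since $\tau\ge1/n$, we get $\Lambda f_0\le Cn\{1+(\tau/|x|)^{2|e|}\}$. The function $\psi_\gamma^r(v)(1+v^{-2|e|})$ is integrable on $(0,\infty)$ for $r=2,4$. Therefore (5.3) gives

$$\sum_k\omega_k^2\le Ct,\qquad \sum_k\omega_k^4\le\frac{Ct^2}{n\tau}\to0.$$

For large $n$ all the $|\omega_k|$ are at most $1/2$, and

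$$E_0(dP_1/dP_0)^2=\prod_k(1-\omega_k^2)^{-1/2}\le\exp\Big(\sum_k\omega_k^2\Big).\qquad\square$$

## 6. Proofs of Propositions 3.1, 3.2 and 3.3

For $|y|<1$,

$$\operatorname{Re}\arctan y=\frac12\arctan\frac{2\operatorname{Re}y}{1-|y|^2}. \tag{6.1}$$

Also $|1+s|\ge\max(1,|s|)$ when $\operatorname{Re}s\ge0$. Hence, on the right half-disc,

$$|\Omega_q(y)|\le\min(|qy|^{4\kappa},|qy|^{-4\kappa})\,e^{-q\operatorname{Re}\arctan y}\le1. \tag{6.2}$$

We shall also use

$$e^{-s}\le e^{-q\arctan(s/q)}\le e^{-3s/4},\qquad 0\le s\le q. \tag{6.3}$$

**Proof of Proposition 3.1.** Put $\phi=\pi m/\kappa\in[-\pi/2,\pi/2]$ and $x=\rho y^\kappa$. The $j$th component of $f$ contributes

$$\rho^{-2d_j}\int_0^1\Omega_q(e^{-i\phi}y)\,y^{-2\kappa d_j-1}\tilde A_j(\rho y^\kappa)\,dy.$$

The integrand is holomorphic in the sector of the unit disc between the arguments $0$ and $\phi$, and tends to zero at the origin. By Cauchy's theorem, we may replace the segment $[0,r]$, $r<1$, by the segment $[0,re^{i\phi}]$ followed by an arc of radius $r$.

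By (6.1), as $r\uparrow1$ the quantity $\operatorname{Re}\arctan(e^{-i\phi}y)$ tends to $\pi/4$ along every interior ray of the sector. By (6.2) and dominated convergence, the arc contributes $O(e^{-\pi q/4})$ in the limit.

On the rotated segment put $y=e^{i\phi}s/q$, so that $\rho y^\kappa=e^{i\pi m}\tau(q)s^\kappa$. Since $e^{i\pi m}=\pm i^\kappa$ and $\tilde A_j$ is even, the integral over this segment tends to $e^{-2\pi imd_j}w_j(q)$.

The limit of $b_j(q)$ follows from (6.3) and dominated convergence. It is uniform over the class because $r_{d_j}\le1$ and, by Schwarz's lemma, $|\tilde A_j(z)-A_j(0)|\le4L|z|/\rho$. $\square$

**Proof of Proposition 3.2.** Call a sequence of random variables $V$ *controlled* if $E(|V|-t)_+^3\le C(e^{-ct^2}+n^{-1/4})$ for all $t\ge0$. Constants are controlled, and so are constant multiples, finite sums and finite maxima of controlled sequences.

Fix $q=q_l$ and $m$. Let $\varphi$ be the real or imaginary part of $k_{q,m}$, extended by zero to $[0,\pi]$ and then evenly. Put $g=u^2f\le L$ and $Q=\int_{-\pi}^\pi\varphi I_n$. Since $e^{-\pi q/4}\le1/n=o(\sigma_n)$, Proposition 3.1 reduces the claim to showing that $(Q-\int\varphi g)/\sigma_n$ is controlled.

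*Bounds on the kernel.* On $(0,\rho)$ we have $f(x)\le Cx^{-2d_1}$. By (6.2),

$$\int\varphi^2g^2\le C\int_0^\infty x^{-2-4d_1}\min(x/\tau,\tau/x)^8\,dx\le C\tau^{-1-4d_1}=Cn\sigma_n^2. \tag{6.4}$$

With $y=(x/\rho)^{1/\kappa}$, the kernel $k_{q,m}(x)$ is a constant of order $q^{4\kappa}$ times $x^3u^{-2}(x)G(y)$, where

$$G(y)=(1+qe^{-i\phi}y)^{-8\kappa}\exp\{-q\arctan(e^{-i\phi}y)\}(1-y^{2\kappa}).$$

We have $|G|\le1$. We also have $|G'|\le Cq$, because $|1+e^{-2i\phi}y^2|\ge1-y^2$. Moreover $x\,dy/dx\le1$, and the kernel vanishes at $0$ and $\rho$. Hence $\varphi$ is Lipschitz on the circle, with

$$\|\varphi\|_\infty+\|\varphi'\|_\infty\le\ell_n:=C(\log n)^{4\kappa+1}.$$

*Bias.* Write $\hat\varphi(t)=(2\pi)^{-1}\int\varphi(x)e^{-itx}dx$. By Parseval's identity and the Cauchy–Schwarz inequality,

$$\Big|EQ-\int\varphi g\Big|\le\frac{2\pi}n\sum_t|t\,\hat\varphi(t)\hat g(t)|\le\frac{C\ell_n}n=o(\sigma_n).$$

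*Matrix norms.* Let $\mathbf T(\varphi)=(\hat\varphi(s-t))_{1\le s,t\le n}$ and $\mathbf a=(a_{t,k})_{1\le t\le n,\,k}$. Then $\mathbf a\mathbf a^\top=2\pi\mathbf T(g)$, and $Q=\xi^\top\mathbf B\xi$ with $\mathbf B=n^{-1}\mathbf a^\top\mathbf T(\varphi)\mathbf a$. The operator and Frobenius norms of $\mathbf B$ satisfy

$$\|\mathbf B\|\le\frac{C\ell_n}n,\qquad \|\mathbf B\|_F^2=\frac{4\pi^2}{n^2}\operatorname{tr}\{(\mathbf T(g)\mathbf T(\varphi))^2\}\le\frac{4\pi^2}{n^2}\|\mathbf T(g)\mathbf T(\varphi)\|_F^2.$$

Let $\Pi$ be the projection of $L^2$ onto the span of $e^{ix},\dots,e^{inx}$. Regarding $g$ and $\varphi$ as multiplication operators, we have

$$\mathbf T(g\varphi)-\mathbf T(g)\mathbf T(\varphi)=\Pi g(1-\Pi)\varphi\Pi.$$

The Frobenius norm of this operator is at most $\|g\|_\infty(\sum_t|t||\hat\varphi(t)|^2)^{1/2}\le C\ell_n$. In addition, $\|\mathbf T(g\varphi)\|_F^2\le n\int g^2\varphi^2$. By (6.4), the matrix $\mathbf B'=\mathbf B/\sigma_n$ therefore satisfies

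$$\|\mathbf B'\|_F\le C,\qquad\|\mathbf B'\|\le Cn^{-1/4}. \tag{6.5}$$

*Deviations.* We use Lindeberg replacement, as in Mossel *et al.* (2010). By truncation and Fatou's lemma, we may assume that there are finitely many $\xi_k$. The function $\Psi(x)=(|x|-t)_+^3$ has a Lipschitz second derivative, with constant 6 for every $t\ge0$.

In the off-diagonal part $\sum_{k\ne k'}B'_{kk'}\xi_k\xi_{k'}$, replace the $\xi_k$ one at a time by independent standard normal variables. The form is affine in each variable and the first two moments agree. The coefficient of the variable being replaced is a linear form, whose third absolute moment is at most a constant times its variance to the power $3/2$. By Taylor's formula, the total change in $E\Psi$ is at most

$$C\sum_k\Big(\sum_{k'}(B'_{kk'})^2\Big)^{3/2}\le C\|\mathbf B'\|\,\|\mathbf B'\|_F^2\le Cn^{-1/4}.$$

The Hanson–Wright inequality (Rudelson and Vershynin 2013, Theorem 1.1) states that a centred quadratic form $V$ in independent standard normal variables, with matrix $\mathbf M$, satisfies

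$$P(|V|>x)\le2\exp\{-c\min(x^2/\|\mathbf M\|_F^2,\ x/\|\mathbf M\|)\}.$$

The off-diagonal part of $\mathbf B'$ also satisfies (6.5). So the Gaussian form is controlled, and hence so is the original one.

In the diagonal part $\sum_kB'_{kk}(\xi_k^2-1)$, replace each term by a centred normal variable with the same variance. Since $E\xi_k^6\le L$, this changes $E\Psi$ by at most $C\sum_k|B'_{kk}|^3\le Cn^{-1/4}$. The resulting normal variable has bounded variance, so it is controlled. $\square$

**Proof of Proposition 3.3.** Write $q=q_0$ and $r=r_{d_j}$. Let $F(z)=\tilde A_j(\tau z)$ for $|z|<q^\kappa$, and $F(z)=0$ otherwise. Then $F\ge0$ on the real axis. Since $i^\kappa=\pm1$, (6.3) gives

$$b_j(q_0)\ge\int_0^\infty r(s)e^{-s}F(s^\kappa)\,ds,\qquad 0\le b_j(q_1)\le\int_0^\infty e^{-3s/4}F\big((s/R)^\kappa\big)\,ds. \tag{6.6}$$

Let $p=\lfloor q/\kappa\rfloor$, and let $P$ be the sum of the terms of degree less than $p$ in the Taylor series of $F$. Cauchy's estimates, together with Schwarz's lemma for $s<q$, give

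$$|F(s^\kappa)-P(s^\kappa)|\le2L(p+1)(s/q)^{\kappa p},\qquad s>0.$$

The integral of the right-hand side against $e^{-3s/4}$ is at most

$$Cq\,(\kappa p)!\Big(\frac4{3q}\Big)^{\kappa p}\le Cq^{3/2}\Big(\frac4{3e}\Big)^q=O(1/n),$$

since $q=2\log n$. As $F\ge0$, we may therefore replace $F$ by $|P|$ in both integrals in (6.6), at a cost $O(1/n)$. In particular,

$$N:=\int_0^\infty r(s)e^{-s}|P(s^\kappa)|\,ds\le b_j(q_0)+O(1/n). \tag{6.7}$$

We next bound $P$ pointwise in terms of $N$. The argument is the one behind Krein's condition in the moment problem (see Akhiezer 1965). Since $P$ is even, $N=\int_{\mathbb R}|P|W$, where

$$W(x)=\frac1{2\kappa}|x|^{1/\kappa-1}\,r(|x|^{1/\kappa})\,e^{-|x|^{1/\kappa}},\qquad \log\frac1{W(x)}\le C\big(1+|x|^{1/\kappa}+\big|\log|x|\big|\big).$$

For real $t$, let $\mu_t$ be the Cauchy law with density $\pi^{-1}(1+(x-t)^2)^{-1}$. For every complex $a$,

$$\int\log|x-a|\,d\mu_t(x)=\tfrac12\log\{(t-\operatorname{Re}a)^2+(1+|\operatorname{Im}a|)^2\}\ge\log|t-a|.$$

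If $P\not\equiv0$, sum over its roots and apply Jensen's inequality:

$$\log|P(t)|\le\int\log(|P|W)\,d\mu_t+\int\log\frac1W\,d\mu_t\le\log N+C(1+|t|^{1/\kappa}).$$

Here we used $\kappa\ge2$, which makes $|x|^{1/\kappa}$ integrable under the Cauchy law. Thus $|P(t)|\le C_2N\exp(C_2|t|^{1/\kappa})$, with $C_2\ge1$ depending only on $\kappa$. For $R\ge4C_2$, the second bound in (6.6) becomes

$$b_j(q_1)\le C_2N\int_0^\infty e^{-s/2}\,ds+O(1/n)=2C_2N+O(1/n).$$

Together with (6.7), this proves the proposition with $C_0=4C_2$. $\square$

## References

Akhiezer, N.I. (1965) *The Classical Moment Problem and Some Related Questions in Analysis*. Edinburgh: Oliver & Boyd.

Al-Harby, A. and Mliki, E. (2026) Plug-in inference for multi-mixed fractional Brownian motion with drift and unknown Hurst indices. arXiv:2609.16976.

Andrews, D.W.K. and Guggenberger, P. (2003) A bias-reduced log-periodogram regression estimator for the long-memory parameter. *Econometrica*, **71**, 675–712.

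Andrews, D.W.K. and Sun, Y. (2004) Adaptive local polynomial Whittle estimation of long-range dependence. *Econometrica*, **72**, 569–614.

Batenkov, D. and Yomdin, Y. (2013) On the accuracy of solving confluent Prony systems. *SIAM J. Appl. Math.*, **73**, 134–154.

Borwein, P. and Erdélyi, T. (1995) *Polynomials and Polynomial Inequalities*. New York: Springer.

Brown, L.D. and Low, M.G. (1996) A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, **24**, 2524–2535.

Frederiksen, P., Nielsen, F.S. and Nielsen, M.Ø. (2012) Local polynomial Whittle estimation of perturbed fractional processes. *J. Econometrics*, **167**, 426–447.

Giraitis, L., Robinson, P.M. and Samarov, A. (1997) Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long range dependence. *J. Time Ser. Anal.*, **18**, 49–61.

Goldenshluger, A. and Nemirovski, A. (1997) On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.*, **6**, 135–170.

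Hurvich, C.M., Moulines, E. and Soulier, P. (2005) Estimating long memory in volatility. *Econometrica*, **73**, 1283–1328.

Iouditsky, A., Moulines, E. and Soulier, P. (2001) Adaptive estimation of the fractional differencing coefficient. *Bernoulli*, **7**, 699–731.

Lepski, O. (1990) One problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, **35**, 459–470.

Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010) Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.*, **171**, 295–341.

Moulines, E. and Soulier, P. (1999) Broadband log-periodogram regression of time series with long-range dependence. *Ann. Statist.*, **27**, 1415–1439.

Rudelson, M. and Vershynin, R. (2013) Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, **18**, no. 82.

Sun, Y. and Phillips, P.C.B. (2003) Nonlinear log-periodogram regression for perturbed fractional processes. *J. Econometrics*, **115**, 355–389.

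Zhou, Z. (2026) Honest confidence sets for the tail index under second-order bias of unknown exponent. arXiv:2612.08077.
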